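# Tight Cutting Plane Bounds for a Fixed Number of Constraint Sets with Separate Precisions

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multiple instance learning on structured data* (MILSD) is trained by a Cutting Plane method with two sets of constraints, each with its own weight and precision. The known iteration bound is quadratic in the inverse precisions. Faster rates exist for a single set, but applying them here charges every set for the smallest weighted precision. This paper studies quadratically regularized problems with $m$ sets of affine constraints, assuming exact separation oracles and exact solution of the restricted problems. If set $j$ has weight $C_j$, precision $\epsilon_j$ and slopes of diameter at most $D_j$, let $K_j=\max\{1,C_jD_j^2/\epsilon_j\}$. We give a Cutting Plane method with deliberately lowered cuts that meets all the precisions with $O(m(K_j+\log m))$ calls to oracle $j$, whatever the parameters of the other sets. For fixed $m$, this is optimal for all sets simultaneously among methods that build their cuts from oracle answers. We also determine the worst case of the original method, up to a factor depending only on $m$. It can be of order $\prod_jK_j$. The upper bounds apply to bag-level MILSD. The lower bounds concern general constraint sets in unrestricted dimension.

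## 1 Introduction

*Multiple Instance Learning* attaches labels to bags of instances. Zhang, Liu, Si, Zhang and Lawrence [14] introduced MILSD, in which a graph also links related bags or instances. They reduce training to convex subproblems by the constrained concave-convex procedure (CCCP), and solve each subproblem by a variant of the Cutting Plane method [8]. The variant has one set of constraints for the labeled bags, with weight $C$ and precision $\epsilon_1$, and another for the graph, with weight $\mu$ and precision $\epsilon_2$. For instances of norm at most $R$, their main result [14, Theorems 2 and 3] bounds the number of iterations by $C/\kappa$, where

$$\kappa=\min\Big\{\frac{C\epsilon_1}{2},\frac{\epsilon_1^2}{8R^2},\frac{\mu\epsilon_2}{2},\frac{\epsilon_2^2}{16R^2},\frac{(\epsilon_1+\epsilon_2)^2}{(24+16\sqrt2)R^2}\Big\}.$$

For one set of constraints, the rate $1/\epsilon$ is known to be attainable [7, 13] and unimprovable [15]. However, these results control a single duality gap. To obtain two separate guarantees from them, one drives the total gap below $\min\{C\epsilon_1,\mu\epsilon_2\}$, at a cost of order $(C+\mu)^2R^2/\min\{C\epsilon_1,\mu\epsilon_2\}$. A small graph weight then makes the bag constraints expensive too.

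In this paper, we remove this coupling for any number $m$ of sets. With $K_j$ as in the abstract, there are three results.

1. A *Shifted Cutting Plane* method passes the stopping tests of [14] after $O(\sum_j(K_j+\log m))$ cuts. With another setting of its parameters, it calls oracle $j$ only $O(m(K_j+\log m))$ times. For bag-level MILSD (B-MILSD), this means $O(1+CR^2/\epsilon_1)$ calls for the bags and $O(1+\mu R^2/\epsilon_2)$ calls for the graph.
2. For all weights and precisions, there are constraint sets on which any successful choice of cuts uses at least $K_j/4-1$ constraints from set $j$, for every $j$.
3. For fixed $m$, the worst case of the unmodified method over general constraint sets is $\Theta(\Pi)$ iterations, where $\ln\Pi$ is the length of the union of the intervals $[\ln(C_j\epsilon_j/K_j),\ln(C_j\epsilon_j)]$.

When these intervals are disjoint, $\Pi=\prod_jK_j$, so shifting the cuts replaces a product by a sum.

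## 2 Methodology

### 2.1 Problem Statement and Notation

For $j=1,\dots,m$, we are given positive numbers $C_j,D_j,\epsilon_j$ and a finite set $\mathcal A_j$ of affine functions on a Euclidean space. The weight $C_j$ is absorbed into these functions. We assume that $\mathcal A_j$ contains the zero function and that the gradients of any two of its members differ by at most $C_jD_j$ in norm. The problem is

$$\min_{\mathbf w}\ P(\mathbf w)=\frac12\|\mathbf w\|^2+\sum_{j=1}^mF_j(\mathbf w),\qquad F_j=\max_{\ell\in\mathcal A_j}\ell. \tag{1}$$

At a point $\mathbf w$, *oracle $j$* returns some $\ell\in\mathcal A_j$ with $\ell(\mathbf w)=F_j(\mathbf w)$, that is, a most violated constraint. We write

$$\delta_j=C_j\epsilon_j,\qquad K_j=\max\{1,C_jD_j^2/\epsilon_j\},\qquad L_j=\sqrt{K_j\delta_j}.$$

Thus $L_j\ge C_jD_j$, with equality if $K_j>1$.

Each CCCP subproblem of B-MILSD [14, problem (3)] has this form with $m=2$, $C_1=C$ and $C_2=\mu$. Let $\bar{\mathbf B}_i$ be the instance that CCCP has selected from bag $i$.

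- The set $\mathcal A_1$ consists of the functions $\frac Cn\sum_{i=1}^n c_i(1-Y_i\mathbf w^T\bar{\mathbf B}_i)$ with $\mathbf c\in\{0,1\}^n$. We can take $D_1=R$.
- The set $\mathcal A_2$ consists of the functions $\frac{\mu}{|E|}\sum_{(p,q)\in E}\mathbf w^T\mathbf z_{pq}$. Each $\mathbf z_{pq}$ is zero, or $\mathbf B_{pk}/\sqrt{d(p)}-\bar{\mathbf B}_q/\sqrt{d(q)}$ for an instance $\mathbf B_{pk}$ of bag $p$, or such a vector with $p$ and $q$ exchanged. With degrees $d(\cdot)\ge1$, we can take $D_2=4R$.

### 2.2 Formulation

A *working set* $\Omega_j$ contains the zero function and finitely many *cuts* $\ell-\sigma$, where $\ell\in\mathcal A_j$ and $\sigma\ge0$ is a constant. Its *model* is $M_j=\max_{\ell\in\Omega_j}\ell$, and its *gap* is $g_j=F_j-M_j\ge0$. The restricted problem is the quadratic program

$$V=\min_{\mathbf w}Q(\mathbf w),\qquad Q(\mathbf w)=\frac12\|\mathbf w\|^2+\sum_jM_j(\mathbf w). \tag{2}$$

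The task is to find working sets for which the minimizer $\mathbf w$ of (2) satisfies

$$g_j(\mathbf w)\le\delta_j\qquad(j=1,\dots,m). \tag{3}$$

The slack variable of set $j$ is $M_j(\mathbf w)/C_j$. Hence (3) says that every original constraint of set $j$ holds up to $\epsilon_j$, which is the stopping condition of [14].

Condition (3) gives $V\le\min P\le P(\mathbf w)\le V+\sum_j\delta_j$. It also gives a guarantee for each set separately: $\mathbf w$ is the exact minimizer of (1) when each $F_j$ is replaced by $\max\{M_j,F_j-\delta_j\}$, which is within $\delta_j$ of $F_j$ everywhere. Indeed, that objective dominates $Q$ and agrees with it at $\mathbf w$. Neither guarantee needs the shifts $\sigma$ to be zero.

The *original method* starts with $\Omega_j=\{0\}$. In each iteration it solves (2), calls all the oracles, and stops if (3) holds. Otherwise it adds the unshifted answer of oracle $j$ for every $j$ with $g_j(\mathbf w)>\delta_j$. For B-MILSD this is the inner loop of [14, Table 1].

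We use the following standard estimates. Part (c) is the line search bound of [6, 7, 13], in the blockwise form of [9].

**Lemma 1:** (a) The difference of two functions, each a maximum of cuts from set $j$, is $L_j$-Lipschitz.

Suppose further that the working sets are enlarged, changing $(Q,V,\mathbf w)$ to $(Q',V',\mathbf w')$. Then:

(b) $V'-V\ge\frac12\|\mathbf w'-\mathbf w\|^2$.

(c) If a cut $\ell$ added to $\Omega_j$ has $\ell(\mathbf w)-M_j(\mathbf w)\ge v$, then $V'-V\ge\theta v-\theta^2L_j^2/2$ for all $\theta\in[0,1]$.

(d) If only the sets with $j\in J$ are enlarged, then $V'\ge Q'(\mathbf w)-\frac12(\sum_{j\in J}L_j)^2$.

**Proof:** Let $A,B$ be two such maxima. Let $\mathbf a$ be an active slope of $A$ at $\mathbf x$, and $\mathbf b$ an active slope of $B$ at $\mathbf y$. Then $(A-B)(\mathbf x)-(A-B)(\mathbf y)\le(\mathbf a-\mathbf b)^T(\mathbf x-\mathbf y)$, which proves (a).

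Put $r=\|\mathbf w'-\mathbf w\|$. Strong convexity gives $Q(\mathbf w')\ge V+r^2/2$, and (b) follows from $Q'\ge Q$. For (c), the inequality $Q'\ge Q+\theta(\ell-M_j)$ and part (a) give $V'\ge V+r^2/2+\theta v-\theta L_jr$. For (d), applying (a) to $Q'-Q$ gives $V'\ge Q'(\mathbf w)+r^2/2-r\sum_{J}L_j$. In both cases, minimize over $r$. ∎

### 2.3 Optimization Procedure with Shifted Cutting Planes

A set that has already reached its precision can still hide an error of size $\delta_j$. If a later cut exposes this error, the solution moves, and the sets with finer precisions may have to start again. The proposed method prevents this by lowering all later cuts of such a set by a bound on the error that has been accepted so far.

The method runs in stages indexed by integers $s$. It takes parameters $\omega_j>0$, which act as the price of a cut from set $j$. Define a radius, a threshold and an error allowance by

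$$r_{j,s}=2^{-s}\sqrt{\omega_j},\qquad t_{j,s}=L_jr_{j,s}+\tfrac12r_{j,s}^2,\qquad u_{j,s}=t_{j,s}+L_jr_{j,s}.$$

Let $a_j$ be the least integer $s$ with $r_{j,s}\le\sqrt m\,L_j$, and let $b_j$ be the least $s\ge a_j$ with $u_{j,s}\le\delta_j/2$. Set $j$ enters in stage $a_j$ and reaches its precision in stage $b_j$. Its shift in stage $s$ is

$$\sigma_{j,s}=\sum_{b_j\le k<s}u_{j,k}.$$

The shift is zero for $s\le b_j$. Since $u_{j,s+1}\le u_{j,s}/2$, it never exceeds $\delta_j$.

Each set also keeps a region $Z_j$ in which its oracle need not be called. The method is given in Table 1.

**Table 1: The Shifted Cutting Plane method**

> **Input:** the oracles and the numbers $L_j,\delta_j,\omega_j$.
> **Output:** the working sets and the minimizer $\mathbf w$ of (2).
>
> 1. Set $\Omega_j=\{0\}$ for all $j$, and $\mathbf w=0$.
> 2. **for** $s=\min_ja_j,\dots,\max_jb_j$ **do**
> 3. &emsp;For all $j$ with $a_j=s$, call oracle $j$ at the same current $\mathbf w$ and add the answer to $\Omega_j$. If there was such a $j$, update $\mathbf w$ by solving (2).
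> 4. &emsp;For all $j$ with $a_j\le s\le b_j$, set $Z_j=\emptyset$.
> 5. &emsp;**while** some $j$ has $a_j\le s$ and $\mathbf w\notin Z_j$ **do**
> 6. &emsp;&emsp;Call oracle $j$ at $\mathbf w$ to get $\ell$. Let $Z_j$ be the closed ball with center $\mathbf w$ and radius $r_{j,s}$.
> 7. &emsp;&emsp;If $\ell(\mathbf w)-\sigma_{j,s}-M_j(\mathbf w)>t_{j,s}$, add $\ell-\sigma_{j,s}$ to $\Omega_j$ and update $\mathbf w$ by solving (2).
> 8. &emsp;**end while**
> 9. **end for**

### 2.4 Analysis and Discussions

We first analyze the proposed method, and then the original one.

**Theorem 1:** Let $k_j=K_j+\log_2m$. For every problem (1) and all $\omega_j>0$, the method of Table 1 terminates, and its output satisfies (3). Moreover:

(i) If $N_j$ cuts are added to $\Omega_j$, then $\sum_j\omega_jN_j\le157\sum_j\omega_jk_j$. In particular, with all $\omega_j=1$, at most $157\sum_jk_j$ quadratic programs are solved.

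(ii) With $\omega_j=1/k_j$ for all $j$, each oracle $j$ is called at most $162\,m\,k_j$ times.

**Proof:** *Step 1: correctness.* Line 7 cannot add the same cut twice, and the loop of a stage makes at most $m$ calls between changes of $\mathbf w$. So every stage ends. We claim that at the end of stage $s$,

$$g_j(\mathbf w)\le u_{j,s}\quad\text{if }a_j\le s<b_j,\qquad\quad g_j(\mathbf w)\le\sigma_{j,s+1}\quad\text{if }s\ge b_j. \tag{4}$$

Suppose that line 6 last called oracle $j$ at the point $\mathbf z$, in stage $k$. After line 7 we had $g_j(\mathbf z)\le\sigma_{j,k}+t_{j,k}$, whether or not a cut was added. This remains true because $M_j$ only grows. Since $\mathbf w\in Z_j$, Lemma 1(a) gives $g_j(\mathbf w)\le\sigma_{j,k}+u_{j,k}$.

If $s<b_j$, line 4 forces $k=s$, and the shift is zero. If $s\ge b_j$, line 4 forces $k\ge b_j$, so the bound equals $\sigma_{j,k+1}\le\sigma_{j,s+1}$. This proves (4). In the last stage, (4) implies (3).

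*Step 2: the increase of $V$ in one stage.* Let $\Delta_s$ be the increase of $V$ during the while loop of stage $s$. Let $\bar{\mathbf w}$ be the point just *before* line 3 of that stage, and let $\bar M_j,\bar Q$ be the models and objective just *after* it. By Lemma 1(d) and the Cauchy–Schwarz inequality, the loop starts with

$$V\ge\bar Q(\bar{\mathbf w})-\frac m2\sum_{j:\,a_j=s}L_j^2 .$$

Every cut that the loop adds to $\Omega_j$ lies below $F_j-\sigma_{j,s}$. Evaluating the final objective of the stage at $\bar{\mathbf w}$ shows that the loop ends with

$$V\le\bar Q(\bar{\mathbf w})+\sum_{j:\,a_j\le s}\max\{0,\ F_j(\bar{\mathbf w})-\bar M_j(\bar{\mathbf w})-\sigma_{j,s}\}.$$

A term with $a_j=s$ is zero, because line 3 added an exact cut at $\bar{\mathbf w}$. By (4) for stage $s-1$, a term with $a_j<s\le b_j$ is at most $u_{j,s-1}$, and a term with $s>b_j$ is zero. This last fact is the purpose of the shifts. Therefore

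$$\Delta_s\le\frac m2\sum_{j:\,a_j=s}L_j^2+\sum_{j:\,a_j<s\le b_j}u_{j,s-1}. \tag{5}$$

*Step 3: summing over stages.* Put $\Psi=\sum_s2\cdot4^s\Delta_s$. Fix $j$ and write $x_s=L_j/r_{j,s}$. Since $4^s=\omega_j/r_{j,s}^2$, the terms of (5) belonging to $j$ contribute

$$\omega_j\Big(m\,x_{a_j}^2+\sum_{s=a_j}^{b_j-1}(16x_s+4)\Big)$$

to the resulting bound on $\Psi$. By definition, $1/\sqrt m\le x_{a_j}<2/\sqrt m$. For $a_j\le s<b_j$, the inequality $u_{j,s}>\delta_j/2$ reads $x_s^2<K_j(4x_s+1)$, and so $x_s<4K_j+\frac14$. As $x_s$ doubles in each stage,

$$\sum_{s=a_j}^{b_j-1}x_s\le8K_j+\tfrac12,\qquad b_j-a_j\le\log_2\!\big(\sqrt m\,(8K_j+\tfrac12)\big)\le4K_j+\tfrac12\log_2m .$$

The contribution of $j$ is thus at most $\omega_j(12+144K_j+2\log_2m)$. Hence

$$\Psi\le156\sum_j\omega_jk_j. \tag{6}$$

*Step 4: counting cuts.* Apply Lemma 1(c) with $v=t_{j,s}$ and $\theta=\min\{1,r_{j,s}/L_j\}$. A cut added to $\Omega_j$ in line 7 raises $V$ by at least $r_{j,s}^2/2$, so it contributes at least $\omega_j$ to $\Psi$. Line 3 adds at most one cut per set. Part (i) now follows from (6).

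*Step 5: counting calls.* Oracle $j$ is called once in line 3, and at most $b_j-a_j+1$ times with $Z_j=\emptyset$. At any other call, $\mathbf w$ has left the ball chosen at the preceding call to that oracle, made in some stage $k$. By Lemma 1(b), $V$ has risen by more than $r_{j,k}^2/2$ between the two calls.

For fixed $j$ these periods are disjoint, and at most $m-1$ of them contain an update in line 3. In each remaining period, the whole increase occurs in while loops of stages $s\ge k$, so it contributes at least $\omega_j$ to $\Psi$. The number of calls is therefore at most

$$m+1+(b_j-a_j)+\Psi/\omega_j .$$

With $\omega_i=1/k_i$ for all $i$, this is at most $m+1+4k_j+156mk_j\le162mk_j$. ∎

**Corollary 1:** With $\omega_j=1/k_j$, each CCCP subproblem of B-MILSD is solved to precisions $\epsilon_1,\epsilon_2$ with at most $324(2+CR^2/\epsilon_1)$ calls to the bag oracle and at most $324(2+16\mu R^2/\epsilon_2)$ calls to the graph oracle. The same bounds hold for the respective numbers of cuts.

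**Proof:** Apply Theorem 1(ii) with $m=2$, $D_1=R$ and $D_2=4R$. Each call adds at most one cut. ∎

For the original method, associate with set $j$ the interval $I_j=[\delta_j/K_j,\delta_j]$. Let $[\alpha_c,\beta_c]$, $c=1,\dots,\bar c$, be the connected components of $\bigcup_jI_j$, numbered from right to left. Define

$$\Pi=\prod_{c=1}^{\bar c}\frac{\beta_c}{\alpha_c}=\exp\int_{\bigcup_jI_j}\frac{dx}{x}.$$

Then $\max_jK_j\le\Pi\le\prod_jK_j$. For $m=2$ and $\delta_1\ge\delta_2$,

$$\Pi=\max\big\{K_1,\ K_2\min\{K_1,\delta_1/\delta_2\}\big\}.$$

**Theorem 2:** For every problem (1), the original method stops within $4m(3m)^m\,\Pi$ iterations.

**Proof:** Fix $c$. Let $J$ consist of the sets whose intervals lie in components $c,\dots,\bar c$. Put $\Pi_c=\prod_{i\ge c}\beta_i/\alpha_i$ and $L=\max_{j\in J}L_j$. Then $\beta_c=\max_{J}\delta_j$ and $\beta_c\le L^2\le\beta_c\Pi_c$.

A *$c$-stretch* is a sequence of consecutive nonfinal iterations in which only sets in $J$ receive cuts. Let $U_c$ be one plus the greatest length of a $c$-stretch, and put $U_{\bar c+1}=\Pi_{\bar c+1}=1$. The total number of iterations is $U_1$.

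During a $c$-stretch the models outside $J$ are fixed. Define

$$h=\min\Big(\tfrac12\|\cdot\|^2+\sum_{j\notin J}M_j+\sum_{j\in J}F_j\Big)-V .$$

Then $0\le h\le\sum_Jg_j(\mathbf w)$, and $h$ falls by exactly the amount that $V$ rises. After the first iteration of the stretch, all gaps in $J$ are at most $\beta_c$ at the point just queried. Lemma 1(d) then gives $h\le m\beta_c+m^2L^2/2\le2m^2L^2$.

If a later iteration starts with $h>m\beta_c$, some gap in $J$ is at least $h/m>\beta_c$, and that set receives a cut. By Lemma 1(c) with $\theta=h/(2m^2L^2)$, the quantity $h$ falls by at least $h^2/(3m^3L^2)$. So $1/h$ rises by at least $1/(3m^3L^2)$, unless $h$ becomes zero. Consequently, after at most

$$2+3m^2L^2/\beta_c\le5m^2\Pi_c$$

iterations, either the stretch has ended or $h\le m\beta_c$.

By Lemma 1(c) with $\theta=1/K_j$, a cut for a set $j$ of component $c$ raises $V$ by at least $\delta_j/(2K_j)\ge\alpha_c/2$. At most $2m\beta_c/\alpha_c$ of the remaining iterations add such a cut. They divide the rest into at most $3m\beta_c/\alpha_c$ possibly empty $(c+1)$-stretches. Thus

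$$U_c/\Pi_c\le5m^2+3m\,U_{c+1}/\Pi_{c+1}.$$

Iterating gives $U_1/\Pi\le(1+5m/2)(3m)^{\bar c}\le4m(3m)^m$. ∎

For B-MILSD we have $\delta_j/K_j\ge\kappa$ for both sets, so

$$\max\{K_1,K_2\}\le\Pi\le\max\{C\epsilon_1,\mu\epsilon_2\}/\kappa .$$

Up to absolute constants, both theorems therefore multiply the bound $C/\kappa$ by at most $\max\{\epsilon_1,\mu\epsilon_2/C\}$. This factor exceeds one only if a weighted precision exceeds $C$, which is an upper bound on the whole optimal value. In that case the old bound may be smaller. Table 2 includes an example in which all four bounds differ.

**Table 2: Comparison of bounds for B-MILSD.** Constant factors and additive logarithms are omitted. The example has $C=R=1$, $\mu=\epsilon_1=1/\gamma$ and $\epsilon_2=1/\gamma^2$, with $\gamma\ge1$.

| Result | Quadratic programs solved | Example |
|---|---|---|
| Original method [14] | $C/\kappa$ | $\gamma^4$ |
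| Single-gap rate [7, 13] applied to the sum | $(C+\mu)^2R^2/\min\{C\epsilon_1,\mu\epsilon_2\}$ | $\gamma^3$ |
| Original method, Theorem 2 | $\Pi$ | $\gamma^2$ |
| Shifted method, Theorem 1 | $1+CR^2/\epsilon_1+\mu R^2/\epsilon_2$ | $\gamma$ |

Several earlier works are related. Block-coordinate Frank–Wolfe methods [9, 12] use one gap per block, and [12] samples and caches according to these gaps. Their guarantees concern the total error, as do the rates for proximal bundle methods in [2]. Sliding methods [4, 10] separate the oracle counts of the terms of a sum, for one common accuracy on the objective. Here each count depends on the precision of its own set. Smoothing attains $O(1/\sqrt\epsilon)$ iterations for hinge-type losses [15], but it needs more than a most violated constraint and so lies outside the present model.

Some ingredients of Table 1 also have precedents. Halving a violation threshold is used in lazy conditional gradient methods [1]. Cuts lying below the function occur as oracle errors in inexact bundle methods [11]. A slowly growing feasibility tolerance is used against cycling in [3]. The new step is to choose the shifts so that finished sets drop out of (5).

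## 3 Worst-Case Instances

Both constructions below work for any prescribed $C_j,D_j,\epsilon_j$. They are instances of (1), and we do not claim that they arise from B-MILSD data.

### 3.1 Arbitrary Cutting Plane Methods

The first construction is a direct sum of the familiar examples with orthogonal slopes [5, 15].

**Theorem 3:** There is a problem (1) such that, whenever (3) holds, each $\Omega_j$ involves at least $K_j/4-1$ distinct nonzero members of $\mathcal A_j$. This remains true if convex combinations of cuts from the same set are allowed. In particular, a method that builds its cuts from oracle answers must call oracle $j$ at least $K_j/4-1$ times.

**Proof:** Give set $j$ its own $n_j=\lceil K_j/4\rceil-1$ coordinates $w_{j,k}$. Let $\mathcal A_j$ consist of zero and the functions $2\delta_j-L_jw_{j,k}/\sqrt2$. If $n_j\ge1$, their slopes have diameter at most $L_j=C_jD_j$.

Problem (2) separates over $j$. Setting all $w_{j,k}=2\sqrt2\,\delta_j/L_j$ gives its $j$-th part the value $4n_j\delta_j/K_j<\delta_j$. Hence $M_j(\mathbf w)<\delta_j$ at the minimizer. If the $k$-th function is not involved in $\Omega_j$, the minimizer has $w_{j,k}=0$. Then $F_j(\mathbf w)\ge2\delta_j$, and (3) fails. ∎

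Thus Theorem 1(ii) has the optimal order for fixed $m$. Theorem 1(i) is optimal up to an absolute constant whenever all $K_j\ge\max\{8,\log_2m\}$.

### 3.2 The Original Method

To match Theorem 2, we make a coarse set restart an entire run of the finer sets many times. Auxiliary notation in this subsection is local.

Consider a list $\ell_1,\dots,\ell_N$ of affine functions, each carrying a label, for which the inequalities $\ell_t\le0$ are jointly feasible. Let $\mathbf w_s$ be the point of least norm satisfying the first $s$ inequalities, so $\mathbf w_0=0$. For each $s$, fix Karush–Kuhn–Tucker (KKT) multipliers $\lambda^s_t\ge0$ with

$$\mathbf w_s+\sum_{t\le s}\lambda_t^s\nabla\ell_t=0,\qquad\lambda_t^s\ell_t(\mathbf w_s)=0 .$$

We call the list a *script* if

- **(S1)** $\|\mathbf w_N\|=1$, and $\ell_t(0)\ge0$ and $\ell_t(\mathbf w_{t-1})=1$ for all $t$;
- **(S2)** $\ell_t(\mathbf w_s)\le1-\frac14(\|\mathbf w_{t-1}\|^2-\|\mathbf w_s\|^2)$ for $0\le s\le t-1$.

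In a script $\mathbf w_t\ne\mathbf w_{t-1}$, so the norms increase strictly. Hence $\ell_t(\mathbf w_s)<1$ for $s<t-1$, and $0\le\ell_t(0)\le1$.

A label has *size* $(G,\Lambda)$, where $G\ge1$, if its functions satisfy $\|\nabla\ell_t\|^2\le G$ and their multipliers sum to at most $\Lambda$ for every $s$.

**Lemma 2:** Let $p\ge1$ be an integer.

(a) There is a script of length $p$ with one label, of size $(2p,4)$.

(b) Given a script of length $q$ and $0<\eta\le1/100$, there is a script of length $p(q+1)$ with one new label, of size $(2p,4)$. An old label of size $(G,\Lambda)$ has size $(2Gp/\eta,\,4\Lambda\eta/p)$ in the new script.

**Proof:** Let $x_0=1$ be a constant, let $x_1,x_2,\dots$ be variables, and put $\phi_i=(1+x_{i-1})/2-x_i$.

(a) For the list $\phi_1,\dots,\phi_p$, the point $\mathbf w_s$ has its first $s$ coordinates equal to one and the rest zero. The multipliers are $\lambda_s^s=1$ and $\lambda_t^s=1+\lambda_{t+1}^s/2\le2$. We have $\phi_t(\mathbf w_{t-1})=1$, and $\phi_t(\mathbf w_s)=1/2$ for $s<t-1$. Dividing all coordinates by $\sqrt p$ gives the required script.

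(b) Write the given functions as $\ell_k(\mathbf y)=b_k+\mathbf a_k^T\mathbf y$, with least-norm points $\mathbf y_k$ and multipliers $\lambda^k_l$. Use the variables $x_1,\dots,x_{p+2}$ and $p$ copies $\mathbf y^0,\dots,\mathbf y^{p-1}$ of $\mathbf y$. Define

$$e_i=x_i+x_{i+1}-2x_{i+2},\qquad\chi_{i,k}=b_ke_i+\mathbf a_k^T\mathbf y^i/\sqrt\eta .$$

The new list consists of rounds $i=0,\dots,p-1$, where round $i$ is $\chi_{i,1},\dots,\chi_{i,q},\phi_{i+1}$. In *state* $(i,k)$, with $0\le k\le q$, all earlier rounds and the first $k$ functions of round $i$ have been imposed. The final state is $(p,0)$. We normalize the list after computing its least-norm points.

*Step 1: the least-norm points.* In state $(i,k)$, put $c=\eta$ if $i\ge1$ and $c=0$ if $i=0$. Put $d=\eta\|\mathbf y_k\|^2\in[0,\eta]$, and define

$$H(d)=1+4c+(5+16c)d,\qquad u=1-\frac{1+6d}{H(d)},\qquad e=\frac{1+8c}{H(d)},\qquad v=2de .$$

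With $A=2c(1-u)$ and $B=de$, substitution gives

$$e=1+u-2v,\qquad u=2A-B,\qquad v=2B. \tag{7}$$

Since $c,d\le0.01$, we have

$$|u|\le0.04,\qquad0.95\le e\le1.04,\qquad0\le A\le0.021,\qquad0\le B\le0.011 .$$

We claim that the least-norm point is given by

$$x_1=\dots=x_i=1,\quad x_{i+1}=u,\quad x_{i+2}=v,\quad\mathbf y^{i-1}=2(1-u)\sqrt\eta\,\mathbf y_q,\quad\mathbf y^i=e\sqrt\eta\,\mathbf y_k,$$

with all other variables zero. The nonexistent copies $\mathbf y^{-1}$ and $\mathbf y^p$ are ignored.

At this point $\phi_1,\dots,\phi_i$ vanish, and so do all $\chi_{i',l}$ with $i'\le i-2$. Also $\chi_{i-1,l}=2(1-u)\ell_l(\mathbf y_q)$ and $\chi_{i,l}=e\,\ell_l(\mathbf y_k)$. So the point is feasible.

Give $\chi_{i-1,l}$ the multiplier $2(1-u)\eta\lambda^q_l$, give $\chi_{i,l}$ the multiplier $e\eta\lambda^k_l$ for $l\le k$, and give the earlier $\chi$ the multiplier zero. Complementary slackness and stationarity in the $\mathbf y$ variables are inherited from the given script. Its KKT conditions also imply $\sum_l\lambda_l^kb_l=\|\mathbf y_k\|^2$. Hence these multipliers contribute $A\nabla e_{i-1}+B\nabla e_i$ to stationarity in the $x$ variables.

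The stationarity equations for $x_{i+1}$ and $x_{i+2}$ are then the last two identities of (7). Those for $x_i,\dots,x_1$ determine the multiplier $\nu_l$ of $\phi_l$ by

$$\nu_l=1+\pi_l+\nu_{l+1}/2,\qquad\nu_{i+1}=0,$$

where $\pi_i=A+B$, $\pi_{i-1}=A$, and the other $\pi_l$ are zero. So $1\le\nu_l\le2.08$ for $1\le l\le i$. All KKT conditions hold, and the claim follows.

*Step 2: normalization.* The squared norm in state $(i,k)$ is $i+\Phi(d)$, where

$$\Phi(d)=u^2+v^2+4c(1-u)^2+d(1+u-2v)^2 .$$

By (7), the pair $(u,v)$ minimizes this expression for the given $c,d$. Therefore $\Phi(d)\le4c+d\le0.05$, and

$$\Phi(d')-\Phi(d)\le e^2(d'-d)\le1.1(d'-d)\qquad(d\le d'\le\eta). \tag{8}$$

In particular, the final squared norm $E$ lies in $[p,1.05p]$.

The *due value* of a function is its value in the state just before it is imposed. This is $e$ for a function $\chi$ and $1-u$ for a function $\phi$, so it lies in $[0.95,1.04]$. Divide each function by its due value, and all coordinates by $\sqrt E$. All the functions are nonnegative at the origin, so (S1) holds.

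*Step 3: property (S2).* We bound the ratio of a function's value in an earlier state to its due value.

First consider, in state $(i,k)$, a function of a round $i'>i$. We have $\mathbf y^{i'}=0$ and $e_{i'}\in\{2A+B,\,2B,\,0\}$, so $\chi_{i',l}\le0.06$. The value of $\phi_{i'+1}$ is $(1+u)/2-v$, $(1+v)/2$ or $1/2$, and so is at most $0.52$. Each ratio is below $3/4$, which suffices for (S2).

Next consider a function of round $i$ that is due in state $(i,k')$, where $k'\ge k$. Put $d'=\eta\|\mathbf y_{k'}\|^2$ and $z=d'-d$. By (8) and $E\ge1$, it suffices to bound the ratio by $1-0.3z$. Note that $H(d')/H(d)\le1+5z$. For $\phi_{i+1}$ the ratio is

$$\frac{H(d')}{H(d)}\cdot\frac{1+6d}{1+6d'}\le(1+5z)(1-5.6z)\le1-0.6z .$$

For $\chi_{i,k'+1}$, property (S2) of the given script bounds the ratio by

$$\frac{H(d')}{H(d)}\,\ell_{k'+1}(\mathbf y_k)\le(1+5z)\Big(1-\frac z{4\eta}\Big)\le1-20z .$$

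*Step 4: sizes.* Before normalization, the functions $\phi_i$, which receive the new label, have squared gradient norm at most $1.25$ and total multiplier at most $2.08p$. Each $\chi_{i,k}$ keeps the label of $\ell_k$. An old label has squared gradient norms at most $6+G/\eta\le1.06G/\eta$, and total multiplier at most $(2(1-u)+e)\eta\Lambda\le3.12\eta\Lambda$.

Normalization multiplies squared gradient norms by at most $1.05p/0.95^2\le1.17p$, and multipliers by at most $1.04/p$. The stated sizes follow. ∎

**Theorem 4:** Let $\Gamma=16\cdot8^m$. For all $C_j,D_j,\epsilon_j$, there is a problem (1) on which the original method takes at least $\Pi/(2\Gamma)^m$ iterations, however the oracles break ties. Together with Theorem 2, this shows that its worst case is $\Theta(\Pi)$ for fixed $m$.

**Proof:** Choose a minimal subfamily of the intervals $I_j$ with the same union. None of them contains another. Renumber them $1,\dots,k$ so that both endpoints decrease. Put

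$$W_l=\min\{K_l,\delta_l/\delta_{l+1}\}\quad(l<k),\qquad W_k=K_k .$$

The intervals $[\delta_l/W_l,\delta_l]$ cover the union, since a point $x$ of the union belongs to the one with the largest $l$ such that $x\le\delta_l$. Hence $\prod_lW_l\ge\Pi$.

Discard the indices with $W_l<\Gamma$. If none remain, the asserted bound is at most one and holds trivially. Otherwise put $p_l=\lfloor W_l/\Gamma\rfloor$ for the remaining indices, and number them $1,\dots,k$ again. Discarding only increases the ratios of consecutive $\delta_l$. Thus

$$\prod_lp_l\ge\Pi/(2\Gamma)^m,\qquad\Gamma p_l\le K_l,\qquad\eta_l:=p_l\delta_{l+1}/\delta_l\le1/100\quad(l<k).$$

Start from Lemma 2(a) with $p_k$. Apply Lemma 2(b) with $(p_l,\eta_l)$ for $l=k-1,\dots,1$. The resulting script has length $N\ge\prod_lp_l$, and label $l$ has size $(2^lp_l\delta_1/\delta_l,\ 4^l\delta_l/\delta_1)$.

Choose $\tau\in(1,2]$ such that $\tau\ell_t(\mathbf w_s)\le1$ whenever $s<t-1$, and put $\rho^2=4^{-m}\delta_1$. Let $\mathcal A_l$ consist of zero and the functions

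$$\mathbf w\mapsto\tau\delta_l\,\ell_t(\mathbf w/\rho)\qquad\text{for all }\ell_t\text{ with label }l .$$

All unused sets are $\{0\}$. The squared diameter of the slopes in $\mathcal A_l$ is at most

$$4\tau^2\delta_l^2\rho^{-2}\cdot2^mp_l\delta_1/\delta_l\le\Gamma p_l\delta_l\le K_l\delta_l=(C_lD_l)^2,$$

so the instance is admissible.

Suppose that the working sets contain zero and exactly the first $s$ of these functions. At $\rho\mathbf w_s$ all models vanish. The rescaled multipliers $\lambda^s_t\rho^2/(\tau\delta_l)$ sum to at most one in each set. Placing the remaining weight on the zero function shows that $0\in\partial Q(\rho\mathbf w_s)$. So $\rho\mathbf w_s$ solves (2).

For $s<N$, function $s+1$ is the only constraint whose value at this point exceeds the $\delta_l$ of its own set. The method adds it and nothing else. By induction, the method takes $N+1$ iterations. ∎

Theorems 2 and 4 show that loosening a precision can slow the original method down. Let all $C_j=D_j=1$, fix $m$, and let $\epsilon\le1$. If every $\epsilon_j=\epsilon$, the worst case is $\Theta(1/\epsilon)$. For the looser precisions $\epsilon_j=\epsilon^{2^{j-m}}$, the intervals $I_j=[\epsilon_j^2,\epsilon_j]$ meet end to end, and the worst case becomes

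$$\Theta\big(\epsilon^{-(2-2^{1-m})}\big).$$

For two sets this is $\Theta(\epsilon^{-3/2})$. The shifted method needs $O(1/\epsilon)$ cuts in both cases.

## 4 Conclusions

This paper determines the cost of separate precisions in the regularized Cutting Plane method, for a fixed number of constraint sets with bounded slopes. The worst case of the method of [14] is governed by the union of the intervals $[\delta_j/K_j,\delta_j]$, and it can be the product of the single-set costs. With shifted cuts, each set costs, up to a constant, only what it would cost alone in the worst case, and this is optimal.

The bounds count cuts, oracle calls and quadratic programs within one convex subproblem. They do not address the number of CCCP iterations, and the constants have not been optimized. It remains open whether the lower bounds hold for B-MILSD data, and what the best dependence of the oracle counts on $m$ is.

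## References

[1] G. Braun, S. Pokutta, and D. Zink. Lazifying conditional gradient algorithms. In *ICML*, 2017.

[2] M. Díaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. *SIAM Journal on Optimization*, 2023.

[3] P. E. Gill, W. Murray, M. A. Saunders, and M. H. Wright. A practical anti-cycling procedure for linearly constrained optimization. *Mathematical Programming*, 1989.

[4] A. Ivanova, E. Vorontsova, D. Pasechnyuk, A. Gasnikov, P. Dvurechensky, D. Dvinskikh, and A. Tyurin. Oracle complexity separation in convex optimization. arXiv:2002.02706, 2020.

[5] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[6] T. Joachims. Training linear SVMs in linear time. In *KDD*, 2006.

[7] T. Joachims, T. Finley, and C.-N. J. Yu. Cutting-plane training of structural SVMs. *Machine Learning*, 2009.

[8] J. E. Kelley, Jr. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 1960.

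[9] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank–Wolfe optimization for structural SVMs. In *ICML*, 2013.

[10] G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 2016.

[11] W. de Oliveira and C. Sagastizábal. Level bundle methods for oracles with on-demand accuracy. *Optimization Methods and Software*, 2014.

[12] A. Osokin, J.-B. Alayrac, I. Lukasewitz, P. K. Dokania, and S. Lacoste-Julien. Minding the gaps for block Frank–Wolfe optimization of structured SVMs. In *ICML*, 2016.

[13] C. H. Teo, S. V. N. Vishwanathan, A. J. Smola, and Q. V. Le. Bundle methods for regularized risk minimization. *JMLR*, 2010.

[14] D. Zhang, Y. Liu, L. Si, J. Zhang, and R. D. Lawrence. Multiple instance learning on structured data. In *NIPS*, 2011.

[15] X. Zhang, A. Saha, and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. In *NIPS*, 2010.
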